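\documentclass[11pt, oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\Pi}
\newcommand{\qf}{\texttt{q}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}

\begin{document}

\title[Quadratic forms and shifted linear solves]{Complexity bounds for the approximation of quadratic forms of matrix functions with shifted linear solves}
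\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rational Krylov methods are expected to converge twice as fast for $\vec b^*f(A)\vec b$ as for $f(A)\vec b$. We prove that, with a free choice of poles, this advantage disappears in the worst case when $f$ or $-f$ is operator monotone. This covers the Cauchy--Stieltjes functions, the logarithm and the square root. Suppose that a deterministic adaptive algorithm uses $m$ exact shifted solves or products to approximate the quadratic form within $\eps$, for all unit vectors and all Hermitian matrices with spectrum in $[a,b]\subset(0,\infty)$. Then $m+k$ of them give the whole vector within $\eps$, where $k$ depends only on $b/a$; for $b/a=10^4$ one can take $k=5$. For randomized algorithms, $k$ grows at most logarithmically with $m$.

A factor of two appears instead in the precision of the solves. For every continuous real $f$, the least sum of $\log(1/\delta)$ over the relative residual tolerances $\delta$ of a deterministic algorithm is $\frac12\sum_j\log^+(E_j/\eps)$, up to one extra product and a term $O(n\log 2n)$. Here $E_j$ is the error of best rational approximation of type $(j+2M,j)$, $M$ is the number of exact products allowed, and $E_n<\eps/4$.
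\end{abstract}

\maketitle

\section{Introduction}

Quadratic forms $\vec b^*f(A)\vec b$ with a large Hermitian matrix $A$ are the basic step in stochastic estimators of log-determinants, entropies and other traces \cite{GM10,BRS23}. They are usually evaluated by Gauss quadrature on a polynomial Krylov subspace or, if $A$ is ill conditioned, on a rational one \cite{Guettel13,PR14}. In the rational case most of the work goes into solving one shifted linear system per iteration.

The quadratic form is commonly regarded as about half as expensive as the vector $f(A)\vec b$. Indeed, a subspace that reproduces the vector for rational functions with denominator $q$ reproduces the quadratic form for those with denominator $\abs{q}^2$. Simunec \cite{Simunec23}, extending the analysis of \cite{CGMM22}, bounds both errors by integrals of shifted residual norms. The norms appear squared in the bound for the quadratic form, and the experiments in \cite{Simunec23} show a doubled rate for $\log(1+z)/z$ and $\sqrt z$. This comparison is made for one method and one sequence of poles. It leaves open how many solves a quadratic form actually requires, and how accurate they must be.

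The optimality results that we know of do not answer these questions. Some compare the Lanczos method with the best vector in its own subspace \cite{Schweitzer25,CP26}. Others bound the number of matrix-vector products used by an arbitrary algorithm \cite{Nemirovsky92,BHSW20,DEM26}, and do not allow solves with freely chosen shifts. For inexact solves there are sufficient conditions on the tolerances, both for Krylov methods \cite{SS03,EH06,KF18,GS20} and for quadratic forms evaluated by numerical integration \cite{Entropy26}.

Here we prove lower bounds for algorithms that may choose poles and right-hand sides adaptively, and we match them with algorithms. Our main result, Theorem~\ref{thm:main}, concerns functions such that $f$ or $-f$ is operator monotone, which include all those tested in \cite{Simunec23}. In the worst case over a positive spectral interval, the quadratic form needs as many exact solves and products as the vector, up to an additive term. This term is independent of $f$ and of the accuracy for deterministic algorithms, and logarithmic in the number of solves for randomized ones.

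Our second result, Theorem~\ref{thm:digits}, concerns deterministic algorithms and any continuous real $f$. The usual relaxation rule takes a tolerance proportional to the target accuracy divided by the current error. We show that quadratic forms require half the number of digits that this rule would spend along the error curve of best rational approximation. The statement holds up to one extra product and a remainder, which is of lower order for the exponential and for inverse fractional powers on long intervals.

We fix the computational model in Section~\ref{sec:definitions}. Section~\ref{sec:double} shows that doubling the poles does not improve the best rational approximation of an operator monotone function. Section~\ref{sec:adversary} constructs matrices that a given deterministic algorithm cannot tell apart. The number of solves is studied in Section~\ref{sec:solves} and their precision in Section~\ref{sec:digits}. We close with some open questions in Section~\ref{sec:conclusions}.

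\subsection{Basic definitions}\label{sec:definitions}

Let $f$ be real and continuous on $[a,b]$. An \emph{instance} is a Hermitian matrix $A\in\C^{N\times N}$ with spectrum in $[a,b]$, together with a unit vector $\vec b$; the dimension $N$ is arbitrary. An algorithm knows $f$, $[a,b]$ and $\vec b$, and has access to $A$ through two kinds of \emph{queries}.
\begin{itemize}
\item A \emph{product} returns $A\vec v$ for a chosen vector $\vec v$.
\item A \emph{solve} with pole $z\in\C\setminus[a,b]$, right-hand side $\vec v$ and tolerance $\delta\in[0,1]$ returns a vector $\vec y$ and its residual $\vec g=\vec v-(A-zI)\vec y$, subject only to $\norm{\vec g}\le\delta\norm{\vec v}$. It is \emph{exact} if $\delta=0$.
\end{itemize}
Each query and the output may be any measurable function of $\vec b$, of the previous answers and, for a randomized algorithm, of a random seed. The number of queries has a bound that does not depend on the instance, and arithmetic is exact. A deterministic algorithm has \emph{accuracy} $\eps>0$ if its absolute error is at most $\eps$ for every instance and all admissible answers. For a randomized algorithm we require this with probability at least $1/2$ on every instance.

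We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_\infty$ for the maximum norm on $[a,b]$. The polynomials of degree at most $m$ form the space $\poly_m$, with $\poly_{-1}=\{0\}$. The errors of best rational approximation are
\[
E_m^l=E_m^l(f)=\min_{p\in\poly_{m+l},\ q\in\poly_m}\norm{f-p/q}_\infty,\qquad E_m=E_m^0,
\]
where $p$ and $q$ are real and $q$ has no zeros in $[a,b]$. Evaluating the best approximant gives $f(A)\vec b$, and hence also $\vec b^*f(A)\vec b$, with accuracy $E_m$ after $m$ exact queries.

Given a denominator $q\in\poly_{m-1}$, let $V_m$ be an orthonormal basis of the rational Krylov subspace $\{(p/q)(A)\vec b:p\in\poly_{m-1}\}$. The approximation studied in \cite{Simunec23} is
\[
\qf_m=\vec b^*V_mf(V_m^*AV_m)V_m^*\vec b.
\]
It takes $m$ queries, and it depends only on the numbers $\vec b^*(p/\abs{q}^2)(A)\vec b$ with $p\in\poly_{2m-1}$.

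Finally, $\mathcal M$ denotes the class of functions $f$ such that $f$ or $-f$ is operator monotone on $(0,\infty)$. Whenever we consider $f\in\mathcal M$ we assume $0<a<b$ and set
\[
\kappa=b/a,\qquad \rho=\exp\big(-2\pi^2/\log(16\kappa)\big).
\]

\section{Results on rational approximation with double poles}\label{sec:double}

\subsection{A change of variable}

Let $f\in\mathcal M$. By L\"owner's theorem \cite[Chapter~V]{Bhatia97}, after a possible change of sign we have
\[
f(\lambda)=f(b)+c\,(b-\lambda)+\int_{[0,\infty)}\frac{b-\lambda}{(\lambda+t)(b+t)}\de\mu(t),
\]
with $c\ge0$ and a positive measure $\mu$ such that $\int(1+t^2)^{-1}\de\mu<\infty$. Put
\[
x=\frac{\lambda-a}{b-\lambda}\in[0,\infty],\qquad s=\frac{a+t}{b+t},\qquad\text{so that}\qquad x+s=\frac{(b-a)(\lambda+t)}{(b-\lambda)(b+t)}.
\]
Since also $x+1=(b-a)/(b-\lambda)$, there is a finite positive measure $\tau$ such that
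\begin{equation}\label{eq:markov}
f(\lambda)=f(b)+\varphi(x),\qquad \varphi(x)=\int_{[1/\kappa,1]}\frac{\de\tau(s)}{x+s}.
\end{equation}
This change of variable preserves the rational functions of type $(m,m)$, as well as those of the form $p/\abs{q}^2$ with $p\in\poly_{2m}$ and $q\in\poly_m$.

\subsection{Prescribed poles}

The next proof rests on the classical extremal property of the denominators of multipoint Pad\'e approximants to Markov functions; see \cite[Chapter~6]{ST92} and \cite{BBL22}.

\begin{theorem}\label{thm:double}
Let $f\in\mathcal M$. If $p\in\poly_{2m}$ is real and $q\in\poly_m$ is a complex polynomial without zeros in $[a,b]$, then $\norm{f-p/\abs{q}^2}_\infty\ge E_m$.
\end{theorem}

\begin{proof}
We work with $\varphi$ in the variable $x$. We may assume that the support of $\tau$ has more than $m$ points, since otherwise $E_m=0$, and that $p$ is optimal for the given $q$. By the alternation theorem, $p/\abs{q}^2$ interpolates $\varphi$ at $2m+1$ distinct points of $(0,\infty)$. Let $\Omega$ be the monic polynomial with these zeros, and let $Q\in\poly_{2m}$ equal $\abs{q}^2$ on the real line. Uniqueness of the interpolant gives
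\begin{equation}\label{eq:numerator}
p(x)=\int\frac{Q(x)-\Omega(x)Q(-s)/\Omega(-s)}{x+s}\de\tau(s).
\end{equation}
The sign of $\Omega(-s)$ is constant. With $\mathrm d\tilde\tau(s)=\mathrm d\tau(s)/\abs{\Omega(-s)}$ we therefore have, for $x\ge0$,
\begin{equation}\label{eq:pointwise}
\abs*{\varphi(x)-\frac{p(x)}{Q(x)}}=\abs{\Omega(x)}\int\abs*{\frac{q(-s)}{q(x)}}^2\frac{\de\tilde\tau(s)}{x+s}.
\end{equation}
Let $q_*$ be the monic polynomial of degree $m$ such that $q_*(-s)$ is orthogonal to $\poly_{m-1}$ with respect to $\tilde\tau$. Its zeros are simple and negative. For fixed $x\ge0$ we can write
\[
\frac{q(-s)}{q(x)}=\frac{q_*(-s)}{q_*(x)}+(x+s)\,t(s),\qquad t\in\poly_{m-1}.
\]
The two terms on the right are orthogonal with respect to $\mathrm d\tilde\tau(s)/(x+s)$. Hence replacing $q$ by $q_*$, and $p$ by the polynomial $p_*$ given by \eqref{eq:numerator} with $Q=q_*^2$, does not increase \eqref{eq:pointwise} at any $x\ge0$.

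If $u$ is a zero of $q_*$, then $p_*(u)$ is a multiple of
\[
\int q_*(-s)\,\frac{q_*(-s)}{u+s}\de\tilde\tau(s)=0.
\]
So $q_*$ divides $p_*$, and $p_*/q_*^2$ is of type $(m,m)$.
\end{proof}

\begin{corollary}\label{cor:gauss}
Let $f\in\mathcal M$. For any prescribed poles there is an instance such that $\abs{\vec b^*f(A)\vec b-\qf_m}\ge E_m$.
\end{corollary}

\begin{proof}
Assume $E_m>0$. By Theorem~\ref{thm:double} and duality, some finitely supported real measure of total variation $2$ annihilates $\poly_{2m}/\abs{q}^2$ and gives $f$ an integral of at least $2E_m$. It annihilates the constants, so its positive and negative parts are probability measures. They are the spectral measures of two instances that have the same $\qf_m$ and whose quadratic forms differ by at least $2E_m$.
\end{proof}

For adaptive poles we use an intermediate quantity. For a finite list $S$ of positive numbers, define
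\[
R_S(s)=\prod_{\sigma\in S}\frac{\sqrt s-\sqrt\sigma}{\sqrt s+\sqrt\sigma},\qquad
\gamma_m=\inf_{\abs{S}\le m}\int R_S(s)^2\,\frac{\de\tau(s)}{s}.
\]

\begin{lemma}\label{lem:gamma}
For $f\in\mathcal M$ and all $m,k\ge0$ we have $E_{m+k}\le8\rho^k\gamma_m$.
\end{lemma}

\begin{proof}
Let $\abs S\le m$ and $q(x)=\prod_{\sigma\in S}(x+\sigma)$. The function $T(x)=\frac12\big(R_S(-x)^2+R_S(-x)^{-2}\big)$ is even in $\sqrt{-x}$, and so it belongs to $\poly_{2m}/q^2$. It satisfies $\abs T\le1$ on $[0,\infty)$ and $0\le1/T(-s)\le2R_S(s)^2$. The function $(1-T(x)/T(-s))/(x+s)$ also belongs to $\poly_{2m}/q^2$, and on $[0,\infty)$ it differs from $1/(x+s)$ by at most $2R_S(s)^2/s$. Integrating and using Theorem~\ref{thm:double} gives $E_m\le2\gamma_m$ for every $m$.

By the bound on Zolotarev numbers in \cite[Section~3]{BT17}, applied to $[\kappa^{-1/2},1]$, there is a list $S'$ of $k$ points with $R_{S'}^2\le4\rho^k$ on $[1/\kappa,1]$. Appending $S'$ to $S$ gives $\gamma_{m+k}\le4\rho^k\gamma_m$.
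\end{proof}

\section{An adversary for deterministic algorithms}\label{sec:adversary}

In this section we normalize the interval to $[-1,1]$, which does not affect the tolerances. Let $L^2_d$ be the space of square integrable $\C^d$-valued functions on the circle $\abs\zeta=1$, with normalized measure, and let $H^2_d$ be its Hardy subspace. A function $g$ on $[-1,1]$ acts on $L^2_d$ as multiplication by $g(\lambda)$, where $\lambda=(\zeta+\zeta^{-1})/2$. Let $c_j(g)$ be the Fourier coefficients of $g(\lambda)$.

The reflection $(\mathcal Jv)(\zeta)=\bar\zeta v(\bar\zeta)$ is unitary, commutes with $\lambda$, and maps $H^2_d$ onto its orthogonal complement. For $v=\sum_{j\ge0}v_j\zeta^j$ and $y=\sum_{i\ge0}y_i\zeta^i$ we have
\begin{equation}\label{eq:form}
\langle g\mathcal Jv,y\rangle=\sum_{i,j\ge0}c_{i+j+1}(g)\,y_i^*v_j.
\end{equation}
Every $z\notin[-1,1]$ can be written as $z=(w+w^{-1})/2$ with $0<\abs w<1$, and then
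\begin{equation}\label{eq:resolvent}
\frac1{\lambda-z}=\frac{2\zeta}{(\zeta-w)(\zeta-w^{-1})},\qquad
c_j\Big(\frac1{\lambda-z}\Big)=-\frac{2w^{j+1}}{1-w^2}\quad(j\ge0).
\end{equation}
Let $\beta_w(\zeta)=(\zeta-w)/(1-\bar w\zeta)$. To a solve with pole $z$ and tolerance $\delta$ we associate the $(d+1)\times d$ matrix functions
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=\begin{bmatrix}I-uu^*+\sqrt{1-\delta^2}\,\beta_w(\zeta)\,uu^*\\ \delta\,u^*\end{bmatrix},\qquad u\in\C^d,\quad\norm u=1.
\end{equation}
They are analytic in the disc and satisfy $\Phi^*\Phi=I$ on the circle. For $\delta=0$ they reduce to the usual Blaschke--Potapov factors.

We now answer the queries before choosing the matrix, as in the classical lower bounds for products \cite{Nemirovsky92}.

\begin{lemma}\label{lem:adversary}
Consider a deterministic algorithm for $\vec b^*f(A)\vec b$ with accuracy $\eps$, and let $h\in H^2_1$ have unit norm. There are a run of the algorithm on some instance and a $\C^d$-valued function $\Theta$ with the following properties.
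\begin{itemize}
\item[(i)] $\Theta$ is obtained from the constant $1$ by multiplying by $\zeta$ for each product and by a matrix \eqref{eq:Phi} for each solve, possibly appending zero entries in between.
\item[(ii)] For every $d\times d$ matrix function $\Psi$ that is analytic with $\norm{\Psi}\le1$ in the disc,
\[
\abs{\langle f\mathcal J(\Psi h\Theta),h\Theta\rangle}\le\tfrac32\eps.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose a real polynomial $p\in\poly_J$ with $\norm{f-p}_\infty\le\eps/4$. Let $Q$ bound the number of queries, take $N=3Q+J+1$, and fix a unit vector $\vec b\in\C^N$. We maintain a linear isometry $U$ from the span $\mathcal V\subset\C^N$ of all vectors seen so far into $H^2_d$. Every relation $A\vec y=\vec y'$ asserted by an answer will hold in the form $\lambda\,U\vec y=U\vec y'$. Initially $d=1$ and $U\vec b=h$.

If a query vector $\vec v$ has a component orthogonal to $\mathcal V$, we increase $d$ by one and map the normalized component to the new constant coordinate vector. Now let $v=U\vec v$.

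For a product, we replace $U$ by $\zeta U$, and the answer is $\lambda\zeta v\in H^2_d$. For a solve, we choose a unit vector $u$ such that $v(w)$ is a multiple of $u$, replace $U$ by $\Phi U$, and set
\[
g=\begin{bmatrix}0\\ \delta\,u^*v\end{bmatrix},\qquad y=\frac{\Phi v-g}{\lambda-z}.
\]
Then $\norm g\le\delta\norm v$. Moreover $y\in H^2_{d+1}$ by \eqref{eq:resolvent}, because $\Phi v-g$ vanishes at $w$. In both cases the earlier relations are preserved. We extend $U$ isometrically so that the answers lie in its range, and return their preimages. Each query adds at most three dimensions to $\mathcal V$, and at the end $U\vec b=h\Theta$ with $\Theta$ as in (i).

Given $\Psi$, multiply it by a unimodular constant so that the inner product in (ii) is real, and let $\Delta$ be the Hermitian part of the operator $\mathcal J\Psi$. The inner product then equals $\langle f\Delta h\Theta,h\Theta\rangle$. The operator $\Delta$ is a contraction, commutes with $\lambda$, and has zero compression to $H^2_d$. Hence $U_\pm=(I\pm\Delta)^{1/2}U$ are isometries on $\mathcal V$ that respect all the asserted relations.

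Extend $U_\pm$ to an isometry on $\C^N$ whose range contains $\lambda^jU_\pm\vec b$ for $j\le J$, and let $A_\pm=U_\pm^*\lambda U_\pm$. These Hermitian contractions are both consistent with all the answers, and
\[
\vec b^*p(A_\pm)\vec b=\langle p\,h\Theta,h\Theta\rangle\pm\langle p\Delta h\Theta,h\Theta\rangle.
\]
The output is within $\frac54\eps$ of both numbers, so $\abs{\langle p\Delta h\Theta,h\Theta\rangle}\le\frac54\eps$. Replacing $p$ by $f$ gives (ii).
\end{proof}

\section{Bounds for the number of solves}\label{sec:solves}

All solves in this section are exact.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal M$, and suppose that some algorithm computes $\vec b^*f(A)\vec b$ with accuracy $\eps$ and at most $m$ queries. Then
\[
E_{m+k}\le C\rho^k\eps\qquad\text{for all }k\ge0,
\]
where one can take
\begin{itemize}
\item[(i)] $C=200\log(16\kappa)$ if the algorithm is deterministic;
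\item[(ii)] $C=2^{21}\ell^4N^6$, with $\ell=m+1$ and $N=\lceil\ell\log(16\ell^4\kappa)\rceil$, if it is randomized and $m\ge1$.
\end{itemize}
In particular, a deterministic algorithm with fixed poles computes the vector $f(A)\vec b$ with accuracy $\eps$ and at most
\begin{equation}\label{eq:extra}
m+\left\lceil\frac{\log(16\kappa)}{2\pi^2}\log C\right\rceil
\end{equation}
queries.
\end{theorem}

By Lemma~\ref{lem:gamma}, it is enough to prove that $\gamma_m\le C\eps/8$. We do this separately in the two cases.

\subsection{Deterministic algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
After normalizing the interval to $[-1,1]$, we have \eqref{eq:markov} with $x=(1+\lambda)/(1-\lambda)$. Let $w_s=(\sqrt s-1)/(\sqrt s+1)$. From \eqref{eq:resolvent}, or directly if $s=1$,
\[
c_j\Big(\frac1{x+s}\Big)=-\frac{1-w_s^2}{4s}\,w_s^{j-1},\qquad j\ge1.
\]
Lemma~\ref{lem:adversary} with $\Psi=I$, together with \eqref{eq:form}, gives
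\begin{equation}\label{eq:positive}
\int(1-w_s^2)\,\abs{h(w_s)}^2\,\norm{\Theta(w_s)}^2\,\frac{\de\tau(s)}s\le6\eps.
\end{equation}
An exact solve multiplies $\norm{\Theta(w_s)}$ by a factor of at least $\abs{\beta_w(w_s)}$. The same is true of a product, with $w=0$. If $\sigma=(1+w)/(1-w)$, then
\[
\abs{\beta_w(w_s)}=\abs*{\frac{\sqrt s-\sigma}{\sqrt s+\bar\sigma}}\ge\abs*{\frac{\sqrt s-\abs\sigma}{\sqrt s+\abs\sigma}}.
\]
Therefore $\norm{\Theta(w_s)}\ge\abs{R_S(s)}$ for a list $S$ of at most $m$ points.

It remains to choose $h$. For $t\in\R$, let $k_t(\zeta)=\sqrt{1-w^2}/(1-w\zeta)$ with $w=\tanh(t/2)$. These normalized reproducing kernels satisfy $\langle k_t,k_{t'}\rangle=1/\cosh((t-t')/2)$. Let $h_0$ be the integral of $k_t$ over $[-\frac12\log\kappa,1]$, an interval of length at most $\frac12\log(16\kappa)$. Since $\int_\R\mathrm dt/\cosh(t/2)=2\pi$, we have $\norm{h_0}^2\le\pi\log(16\kappa)$. For $s\in[1/\kappa,1]$,
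\[
\sqrt{1-w_s^2}\;h_0(w_s)=\langle h_0,k_{\frac12\log s}\rangle\ge\int_0^1\frac{\de t}{\cosh(t/2)}\ge0.9.
\]
With $h=h_0/\norm{h_0}$ we obtain $(1-w_s^2)\abs{h(w_s)}^2\ge1/(4\log(16\kappa))$. Then \eqref{eq:positive} gives $\gamma_m\le24\log(16\kappa)\,\eps$.
\end{proof}

\subsection{Randomized algorithms}

Now the matrix has to be drawn before the queries are made. With $\ell$ and $N$ as in Theorem~\ref{thm:main}(ii), let
\[
X_0=\frac1{4\ell^2\kappa}\diag\big(1,e^{1/\ell},\dots,e^{(N-1)/\ell}\big),\qquad
\mathcal C=\{X=X^*:X_0\preceq X\preceq e^{1/\ell}X_0\}.
\]
We draw $X$ uniformly from the convex body $\mathcal C$ and, independently, $\vec b$ uniformly from the unit sphere of $\C^N$. We set $A=(aI+bX)(I+X)^{-1}$, so that
\[
\vec b^*f(A)\vec b=f(b)+F(X),\qquad F(X)=\vec b^*\varphi(X)\vec b.
\]
With $\xi=(z-a)/(b-z)$ we have
\[
(A-zI)^{-1}=\frac{I+(1+\xi)(X-\xi I)^{-1}}{b-z},\qquad A=bI-(b-a)(X+I)^{-1}.
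\]
Thus we may regard every query as returning $(X-\xi I)^{-1}\vec v$ for some $\xi\in\C\setminus[0,\infty)$.

The first lemma says that no subspace of dimension $m$ approximates the solutions of the shifted systems much better than $\gamma_m$ allows.

\begin{lemma}\label{lem:width}
Let $X\in\mathcal C$ have eigenvalues $x_1\le\dots\le x_N$, and let $\vec k_s=\big(\sqrt{x_i}/(x_i+s)\big)_{i=1}^N$. For every subspace $Y\subset\C^N$ of dimension at most $m$,
\[
\int\dist(\vec k_s,Y)^2\de\tau(s)\ge\frac{\gamma_m}{64\ell}.
\]
\end{lemma}

\begin{proof}
Every finite family of real vectors has at most $m$ members whose span gives a sum of squared distances within a factor $m+1$ of the minimum over all subspaces of dimension $m$ \cite{DRVW06}. Our integral depends only on the real matrix $\int\vec k_s\vec k_s^*\de\tau$. By Carath\'eodory's theorem, this is a finite positive combination of matrices $\vec k_s\vec k_s^*$. Hence there is a set $S\subset[1/\kappa,1]$ of at most $m$ points such that $Y_S=\vspan\{\vec k_\sigma:\sigma\in S\}$ satisfies
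\[
\int\dist(\vec k_s,Y_S)^2\de\tau\le\ell\int\dist(\vec k_s,Y)^2\de\tau.
\]
It suffices to show that $\dist(\vec k_s,Y_S)\ge\abs{R_S(s)}/(8\sqrt s)$ for $s\in[1/\kappa,1]\setminus S$.

The entries of $\vec k_s-\sum_\sigma\alpha_\sigma\vec k_\sigma$ are the values $\phi(\sqrt{x_i})$ of the odd function
\[
\phi(t)=\frac t{t^2+s}-\sum_{\sigma\in S}\frac{\alpha_\sigma t}{t^2+\sigma}.
\]
Let $\phi_*$ be the maximum of $\abs\phi$ on $\R$, attained at $t_*>0$. The product of $\phi$ and the factors $(t-i\sqrt\sigma)/(t+i\sqrt\sigma)$, $\sigma\in S\cup\{s\}$, is analytic and bounded in the upper half-plane. Evaluating it at $i\sqrt s$ gives $\phi_*\ge\abs{R_S(s)}/(4\sqrt s)$.

For $t>0$, the Bernstein inequality for rational functions on the real line \cite{BE96} reads
\[
\abs{\phi'(t)}\le\phi_*\sum_{\sigma\in S\cup\{s\}}\frac{2\sqrt\sigma}{t^2+\sigma}\le\ell\,\phi_*\min\Big\{2\sqrt\kappa,\ \frac1t,\ \frac2{t^2}\Big\}.
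\]
Since $\phi(0)=\phi(\infty)=0$, it follows that $1/(4\ell^2\kappa)\le t_*^2\le4\ell^2$. This range is covered by the intervals with endpoints $e^{(i-1)/\ell}/(4\ell^2\kappa)$ and $e^{i/\ell}/(4\ell^2\kappa)$, for $1\le i\le N$. By Weyl's monotonicity theorem, the $i$-th interval contains $x_i$. So $\abs{\log(\sqrt{x_i}/t_*)}\le1/(2\ell)$ for some $i$, and then $\abs{\phi(\sqrt{x_i})}\ge\phi_*/2$.
\end{proof}

The second lemma describes what remains unknown after the queries. A description of this kind was used in \cite{BHSW20} for products with Wishart matrices. For shifted solves an additional determinant appears at each step.

\begin{lemma}\label{lem:posterior}
Fix $\vec b$ and the random seed, and let $Y$ be the span of the first $j\le m$ answers. These answers determine the restriction of $X$ to $Y$. Conditionally on them, $X$ has a density on the affine space of Hermitian matrices with this restriction. The density vanishes outside $\mathcal C$, and on $\mathcal C$ it is a polynomial of degree at most $2jN$ in the real coordinates.
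\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is clear. Partition $X$ according to $Y\oplus Y^\perp$, so that only the block $X_{22}$ is unknown. By block elimination, the next answer carries the same information as its component $\vec y\in Y^\perp$, which solves
\[
G\vec y=\vec u,\qquad G=X_{22}-\Sigma,\qquad\Sigma=\xi I+X_{21}(X_{11}-\xi I)^{-1}X_{12}.
\]
Here $\vec u$ and $\Sigma$ are known and $G$ is invertible. If $\vec u=0$, nothing changes.

Otherwise $\vec y\ne0$, and the level sets of the map $X_{22}\mapsto\vec y$ are given by the affine equations $X_{22}\vec y=\vec u+\Sigma\vec y$. The map takes values in the real hypersurface $\Imag\,\vec y^*(\vec u+\Sigma\vec y)=0$. This hypersurface is smooth at each value, with normal $iG^*\vec y\ne0$. Note that $G^*\vec y=\vec u+(\Sigma-\Sigma^*)\vec y$ depends only on $\vec y$.

The differential of the map is $\dot X\mapsto-G^{-1}\dot X\vec y$. Its first factor $\dot X\mapsto\dot X\vec y$ depends only on $\vec y$, and maps onto the real hyperplane with normal $i\vec y$. On this hyperplane, $G^{-1}$ multiplies volumes by $\abs{\det G}^{-2}\norm{G^*\vec y}/\norm{\vec y}$. So the map is a submersion into the hypersurface, and on each level set its Jacobian is a constant multiple of $\abs{\det G}^{-2}$. By the coarea formula, the new conditional density is proportional to the old one times $\abs{\det G}^2$, which is a polynomial of degree at most $2N$.
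\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Assume $\gamma_m>0$. By averaging, we can fix the seed so that the error is at most $\eps$ with probability at least $1/2$ over $(X,\vec b)$. Let $\theta=1/(8N^2)$ and $\eta=e^{1/\ell}-1\ge1/\ell$. Call $(X,\vec b)$ \emph{regular} if
\[
X-X_0\preceq(1-\theta)\eta X_0\qquad\text{and}\qquad\min_i\abs{b_i}^2\ge\theta,
\]
where $b_i$ are the coordinates of $\vec b$ in an orthonormal eigenbasis of $X$. By scaling, the first condition has probability $(1-\theta)^{N^2}\ge7/8$. The second fails with probability at most $N(1-(1-\theta)^{N-1})\le1/8$. Hence, with probability at least $1/4$, the pair is regular and the algorithm succeeds.

Let $Y$ be the span of all the answers, and define the Hermitian matrix $D\neq0$ by
\[
\vec u^*D\vec u=\min_{\vec y\in Y}\norm{X_0^{1/2}(\vec u-\vec y)}^2.
\]
Then $0\preceq D\preceq X_0$, and $D$ vanishes on $Y$. We condition on $\vec b$, on the answers, and on the line through $X$ in the direction $D$, which we parametrize by the coefficient $t$ of $D$. The line meets $\mathcal C$ in an interval $J$, and the output is constant on $J$. If $J$ contains a regular point, then $\abs J\ge\theta\eta\ge\theta/\ell$.

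By Lemma~\ref{lem:posterior}, the density of $t$ on $J$ is a polynomial $p$ of degree at most $2mN$. Expansion in Legendre polynomials gives $\max_Jp^2\le(2mN+1)^2\abs J^{-1}\int_Jp^2$, and $\int_Jp^2\le\max_Jp$. So, if $J$ contains a regular point,
\begin{equation}\label{eq:density}
\max_Jp\le4\ell^3N^2/\theta.
\end{equation}

The function $F$ is monotone along $J$, because
\[
-\frac{\mathrm dF}{\mathrm dt}=\int\vec u_s^*D\vec u_s\de\tau(s)\ge0,\qquad\vec u_s=(X+sI)^{-1}\vec b.
\]
We have $X_0\succeq X/2$, and in the eigenbasis of $X$ we have $X^{1/2}\vec u_s=\diag(b_i)\vec k_s$. At a regular point, Lemma~\ref{lem:width} applied to the subspace $\diag(b_i)^{-1}X^{1/2}Y$ therefore gives $-\mathrm dF/\mathrm dt\ge\theta\gamma_m/(128\ell)$.

Success confines $F$ to an interval of length $2\eps$. By monotonicity, the regular points of $J$ at which the algorithm succeeds have measure at most $256\,\ell\eps/(\theta\gamma_m)$. Together with \eqref{eq:density}, this yields
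\[
\frac14\le\frac{4\ell^3N^2}\theta\cdot\frac{256\,\ell\eps}{\theta\gamma_m},
\]
that is, $\gamma_m\le2^{18}\ell^4N^6\eps$.
\end{proof}

\subsection{Discussion of the bounds}

For $\kappa=10^4$, the value used in the experiments on quadratic forms in \cite{Simunec23}, the bound \eqref{eq:extra} is $m+5$ in the deterministic case. Asking only for the quadratic form thus saves at most five queries, whatever the accuracy. In the randomized case \eqref{eq:extra} is $m+O(\log m)$ for fixed $\kappa$. If $f\in\mathcal M$ is not rational, then every $E_m$ is positive, so the least numbers of queries for the two problems tend to infinity as $\eps\to0$, and their ratio tends to one.

This does not contradict the doubled rate seen in \cite{Simunec23}. The poles used there come from \cite{MR21}, where the rate proved for the vector is $\rho^{1/2}$ per step. Doubling gives $\rho$, which by Lemma~\ref{lem:gamma} is a rate that the vector itself attains with other poles. Some assumption on $f$ is needed, since $m$ products give $\vec b^*A^{2m}\vec b$ exactly, while $E_m(\lambda^{2m})>0$ for $m\ge1$.

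Our instances are complex. If the algorithm uses real poles and real vectors, the proof of Theorem~\ref{thm:main}(i) involves only functions with real Fourier coefficients, and so it also applies to real symmetric instances. On a real instance a complex solve provides the solution of the conjugate system as well. We make no claim about a model that is restricted to real instances and counts this pair as one query.

\section{Bounds for the precision of the solves}\label{sec:digits}

We now let $f$ be any continuous real function. The \emph{cost} of a run is the sum of $\log(1/\delta)$ over its solves, which models the total work of a linearly convergent inner solver. With $\log^+=\max\{\log,0\}$, define
\[
W_l(\eps)=\sum_{k\ge0}\log^+\big(E_k^l/\eps\big).
\]

\begin{theorem}\label{thm:digits}
There is an absolute constant $C_0$ with the following property. Let $f$ be real and continuous on $[a,b]$, and let $M\ge0$ and $n\ge1$ satisfy $E_n^{2M}<\eps/4$.
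\begin{itemize}
\item[(i)] Every deterministic algorithm for $\vec b^*f(A)\vec b$ with accuracy $\eps$ and at most $M$ products has a run of cost at least $\frac12W_{2M}(\eps)-C_0n\log(2n)$.
\item[(ii)] There is a deterministic algorithm for $\vec b^*f(A)\vec b$ with accuracy $\eps$ and cost at most $\frac12W_{2M}(\eps)+C_0n\log(2n)$. It uses $M+1$ products and at most $n$ solves, whose poles and tolerances do not depend on the instance.
\end{itemize}
\end{theorem}

In the proof we normalize the interval to $[-1,1]$ and use the notation of Section~\ref{sec:adversary}.

\subsection{Background: Hankel matrices}

For a continuous function $g$, let $H_l(g)=[c_{i+j+l}(g)]_{i,j\ge0}$. If this matrix has rank at most $k$, then, with distances in the maximum norm,
\begin{equation}\label{eq:hankel}
\norm{H_l(g)}\le\dist(g,\poly_{l-1})\le2\sum_{j\ge l}\abs{c_j(g)}\le4k\norm{H_l(g)}.
\end{equation}
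The first inequality holds for any rank, since $H_l(g)$ is a block of a multiplication operator and vanishes for $g\in\poly_{l-1}$. The last holds because the sums of the moduli on the diagonal and on the first superdiagonal are each bounded by the trace norm.

We use two classical theorems; see \cite[Chapters~1 and~4]{Peller03}. By Kronecker's theorem, the bounded real Hankel matrices of rank at most $k$ are the matrices $H_{l+1}(r)$ with $r$ real, of type $(k+l,k)$ and without poles in $[-1,1]$. By the theorem of Adamyan, Arov and Krein, a compact Hankel matrix with singular values $\sigma_0\ge\sigma_1\ge\cdots$ has a unique best Hankel approximation of rank at most $k$, at distance $\sigma_k$. If the matrix is real, uniqueness implies that the approximation is real.

\begin{lemma}\label{lem:approximant}
Suppose that $l\ge0$ and $E_n^l<\eps/4$. There is a real rational function
\[
r(\lambda)=p(\lambda)+\sum_{i=1}^m\frac{\omega_i}{\lambda-z_i},\qquad p\in\poly_l,\quad m\le n,
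\]
with distinct poles, nonzero residues and $\norm{f-r}_\infty\le\eps/2$, such that the singular values of $H_{l+1}(r)$ satisfy
\[
\sigma_k\ge\frac\eps{32n^2}\quad(k<m),\qquad\sum_{k<m}\log\frac{\sigma_k}\eps=W_l(\eps)+O(n\log2n).
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $m\le n$ be the least index with $E_m^l<\eps(\frac12-\frac m{4n})$. Choose $r$ of type $(m+l,m)$ with error below this threshold. After a small perturbation, $r$ has the stated form. For $k<m$, the minimality of $m$ gives $E_k^l(r)\ge\eps/(4n)$. Since $\abs{E_k^l(r)-E_k^l(f)}\le\eps/2$, it follows that
\[
\tfrac23E_k^l(r)\le\max\{E_k^l(f),\eps\}\le(4n+1)E_k^l(r).
\]
The two theorems above and \eqref{eq:hankel}, applied to a difference of rank at most $2m$, give $\sigma_k\le E_k^l(r)\le8m\sigma_k$. Both claims follow, because the terms with $k\ge m$ do not contribute to $W_l(\eps)$.
\end{proof}

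If $m=0$, then $W_l(\eps)=0$ and $r$ is a polynomial, and the corresponding part of Theorem~\ref{thm:digits} is immediate. We therefore assume $m\ge1$ below.

Write $z_i=(w_i+w_i^{-1})/2$ with $\abs{w_i}<1$, and let $i'$ be the index such that $z_{i'}=\bar z_i$. Set $\vec w_i=(1,w_i,w_i^2,\dots)^T$ and $B_j=\prod_{i<j}\beta_{w_i}$. By \eqref{eq:resolvent},
\begin{equation}\label{eq:H}
H:=H_{l+1}(r)=\sum_{i=1}^m\mu_i\vec w_i\vec w_i^T,\qquad\mu_i=-\frac{2\omega_iw_i^{l+2}}{1-w_i^2}.
\end{equation}
The formula for the Cauchy determinant then gives
\begin{equation}\label{eq:det}
\prod_{k<m}\sigma_k=\det\Big[\frac1{1-w_i\bar w_j}\Big]\prod_{j=1}^m\abs{\mu_j}=\prod_{j=1}^m\frac{\abs{\mu_j}\,\abs{B_j(w_j)}^2}{1-\abs{w_j}^2}.
\end{equation}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:digits}(i)]
Apply Lemma~\ref{lem:approximant} with $l=2M$. Let $\phi_1,\dots,\phi_m$ be an orthonormal basis of the span of the functions $1/(1-\bar w_i\zeta)$ in $H^2_1$. Then $\sum_k\phi_k(w_i)\overline{\phi_k(w_j)}=1/(1-w_i\bar w_j)$. By the Fej\'er--Riesz theorem there is a rational function $h$, without zeros or poles in the closed disc, such that $\abs h^2=\frac1m\sum_k\abs{\phi_k}^2$ on the circle.

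We may assume that the algorithm makes exactly $M$ products. Apply Lemma~\ref{lem:adversary} with this $h$, write $\Theta=\zeta^M\Theta_0$, and consider the matrix
\[
G=\left[\frac{\Theta_0(w_j)^*\Theta_0(w_i)}{1-w_i\bar w_j}\right]_{i,j=1}^m.
\]
Every matrix of this form is positive semidefinite, by the Schur product theorem. We bound $\det G$ from both sides.

When a factor \eqref{eq:Phi} is applied to $\Theta_0$, the $(i,j)$ entry of $G$ decreases by
\[
(1-\delta^2)\,x_i\bar x_j\,\frac{1-\beta_w(w_i)\overline{\beta_w(w_j)}}{1-w_i\bar w_j}
=(1-\delta^2)\frac{(1-\abs w^2)\,x_i\bar x_j}{(1-\bar ww_i)(1-w\bar w_j)},\qquad x_i=u^*\Theta_0(w_i).
\]
This change has rank at most one, so the new determinant is an affine function of $\delta^2$. It is nonnegative for $\delta=0$ and equals the old determinant for $\delta=1$. Hence it is at least $\delta^2$ times the old one. Starting from $\Theta_0=1$ and using \eqref{eq:det}, we find that the tolerances $\delta_t$ of the run satisfy
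\begin{equation}\label{eq:detlower}
\det G\,\prod_i\abs{\mu_i}\ge\prod_t\delta_t^2\,\prod_{k<m}\sigma_k.
\end{equation}

For the other direction, let $e_\alpha$ be an orthonormal basis of the span of $\Theta_0(w_1),\dots,\Theta_0(w_m)$, and let $\theta_\alpha=e_\alpha^*\Theta_0$. Let $Z$ be the matrix with entry $(\phi_k\theta_\alpha)(w_i)$ in row $i$ and column $(k,\alpha)$. It has at most $m^2$ columns, and $ZZ^*=G$. Write $g^\#(\zeta)=\overline{g(\bar\zeta)}$, and apply Lemma~\ref{lem:adversary}(ii) to
\[
\Psi=\frac{\phi_k\,\phi_j^\#}{m\,h\,h^\#}\;e_{\alpha'}e_\alpha^*,
\]
which has norm at most one by the choice of $h$. Replacing $f$ by $r$ changes the inner product by at most $\eps/2$. By \eqref{eq:form} and \eqref{eq:H}, we obtain
\[
\Big|\sum_i\mu_i\,(\phi_k\theta_\alpha)(w_i)\,\overline{(\phi_j\theta_{\alpha'})(w_{i'})}\Big|\le2m\eps.
\]
These sums are the entries of $Z^*P\diag(\mu_i)Z$, where $P$ is the permutation matrix of $i\mapsto i'$. This matrix thus has norm at most $2m^3\eps$, and the product of its $m$ largest singular values is $\det G\prod_i\abs{\mu_i}$. With \eqref{eq:detlower} we conclude that
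\[
\sum_t\log\frac1{\delta_t}\ge\frac12\sum_{k<m}\log\frac{\sigma_k}\eps-\frac m2\log(2m^3),
\]
and Lemma~\ref{lem:approximant} completes the proof.
\end{proof}

\subsection{An algorithm that attains the bound}

Let $K=M+1$, and apply Lemma~\ref{lem:approximant} with $l=2K-1$. This is possible since $E_k^{2M+1}\le E_k^{2M}$, which also gives $W_l(\eps)\le W_{2M}(\eps)$. The algorithm solves one system for each pole of $r$. It builds an initial guess from the previous solutions, and modifies the right-hand side by a combination of the previous residuals. We first choose the coefficients.

For $\xi\in\C^m$, let $T_\xi$ be the operator that maps $\vec w_i$ to $\xi(i)w_i^{-K}\vec w_i$ and vanishes on the orthogonal complement of these vectors. Suppose that $g$ is the sum of a polynomial of degree less than $j+K$ and of $\sum_i\pi_i/(\lambda-z_i)$, and let $g_\xi=\sum_i\xi(i)\pi_i/(\lambda-z_i)$. Then $H_j(g_\xi)=T_\xi H_{j+K}(g)$, so \eqref{eq:hankel} gives
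\begin{equation}\label{eq:multiplier}
\dist(g_\xi,\poly_{j-1})\le4m\norm{T_\xi}\,\norm g_\infty.
\end{equation}

\begin{lemma}\label{lem:coefficients}
For $j=1,\dots,m$ there are a vector $\xi_j\in\C^m$ and a rational function $t_j$ such that:
\begin{itemize}
\item[(i)] $\xi_j(i)=0$ for $i<j$, and $\xi_j(j)=1$;
\item[(ii)] $t_j\in\poly_K+\vspan\{1/(\lambda-z_i):i<j\}$, and $t_j(z_j)=1$;
\item[(iii)] with $\abs H=(H^*H)^{1/2}$, the numbers $\nu_j=\norm{T_{\xi_j}\abs H^{1/2}}_F$ satisfy
\[
\prod_{j=1}^m\nu_j\norm{t_j}_\infty\le(3\sqrt m)^m\prod_{k<m}\sigma_k^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi_j(\zeta)=\zeta^KB_j(\zeta)$ and $\varrho_j=\abs{\psi_j(w_j)}$. The function $\frac12(1/\psi_j(\zeta)+1/\psi_j(1/\zeta))$ is rational in $\lambda$ and lies in the space in (ii). It is bounded by $1$ on $[-1,1]$, and its modulus at $z_j$ is at least $\frac12(\varrho_j^{-1}-1)$. If $\varrho_j\le1/3$ we normalize it to obtain $t_j$, and otherwise we take $t_j=1$. In both cases $\norm{t_j}_\infty\le3\varrho_j$.

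Consider the three inner product norms on $\C^m$
\[
N_0(\xi)=\norm{T_\xi}_F,\qquad N_1(\xi)=\norm{T_\xi\abs H^{1/2}}_F,\qquad N_2(\xi)=\nor m{T_\xi H}_F.
\]
Let $V_0,V_1,V_2$ be the square roots of the corresponding Gram determinants of the standard basis. We obtain $\xi_m,\dots,\xi_1$ by orthogonalizing the standard basis in reverse order with respect to $N_1$. Then (i) holds and $\prod_j\nu_j=V_1$.

The Cauchy--Schwarz inequality gives $N_1^2\le N_0N_2$. Applying Hadamard's inequality to a basis that is orthogonal for both $N_0$ and $N_2$, we get $V_1^2\le V_0V_2$. We bound $V_0$ and $V_2$ by applying Hadamard's inequality to two triangular bases.

For $V_0$, take as $j$-th vector $\xi(i)=\psi_j(w_i)$. It vanishes for $i<j$, and $\abs{\xi(j)}=\varrho_j$. On the span of the $\vec w_i$, the operator $T_\xi$ is $B_j$ evaluated at the backward shift, so it is a contraction. Thus $N_0(\xi)\le\sqrt m$ and $V_0\le m^{m/2}/\prod_j\varrho_j$.

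For $V_2$, choose the $j$-th vector so that $\xi(i)w_i^{-K}\mu_i$ is the residue of $1/B_{j+1}$ at $w_i$. It vanishes for $i>j$, and
\[
\abs{\xi(j)}=\frac{\abs{w_j}^K(1-\abs{w_j}^2)}{\abs{\mu_j}\,\abs{B_j(w_j)}}.
\]
Now $T_\xi H$ is the Hankel matrix of the negative Fourier coefficients of the unimodular function $1/B_{j+1}$, so it is a contraction. Thus $N_2(\xi)\le\sqrt m$, and \eqref{eq:det} gives $V_2\le m^{m/2}\prod_k\sigma_k/\prod_j\varrho_j$. Combining these estimates proves (iii).
\end{proof}

We can now state the algorithm. Define $p_k\in\poly_{K-1}$, the numbers $\pi_{ki}$ and the tolerances $\delta_k$ by
\[
\frac{t_k(\lambda)}{\lambda-z_k}=p_k(\lambda)+\sum_{i\le k}\frac{\pi_{ki}}{\lambda-z_i},\qquad
\delta_k=\frac\vartheta{2\nu_k\norm{t_k}_\infty},\qquad\vartheta=\frac{\sqrt\eps}{72n^3},
\]
and note that $\pi_{kk}=1$. Compute $A\vec b,\dots,A^K\vec b$. Then, for $k=1,\dots,m$, form
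\[
\vec x_k^0=-p_k(A)\vec b-\sum_{i<k}\pi_{ki}\vec x_i,\qquad
\vec v_k=\vec b-(A-z_kI)\vec x_k^0-\sum_{j<k}\xi_j(k)\,\vec g_j.
\]
Make one solve with pole $z_k$, right-hand side $\vec v_k$ and tolerance $\delta_k$, obtaining $\vec y_k$ and $\vec g_k$, and set $\vec x_k=\vec x_k^0+\vec y_k$. No further products are needed, because $A\vec y_k=z_k\vec y_k+\vec v_k-\vec g_k$. With $\vec r_i=\vec b-(A-z_iI)\vec x_i$, the output is
\begin{equation}\label{eq:output}
\vec b^*p(A)\vec b+\sum_{i=1}^m\omega_i\big(\vec b^*\vec x_i+\vec x_{i'}^*\vec r_i\big).
\end{equation}
The first term is available since $p\in\poly_{2K-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:digits}(ii)]
By construction, $\vec r_i=\sum_{j\le i}\xi_j(i)\vec g_j$. Substituting $\vec x_i=(A-z_iI)^{-1}(\vec b-\vec r_i)$ for $i<k$ in the definition of $\vec v_k$ gives
\[
\vec v_k=t_k(A)\vec b-\sum_{j<k}u_{kj}(A)\vec g_j,\qquad
u_{kj}(\lambda)=(\lambda-z_k)\sum_{i\le k}\frac{\xi_j(i)\pi_{ki}}{\lambda-z_i}.
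\]

To bound $u_{kj}$ we use \eqref{eq:multiplier} twice, with $\xi=\xi_j$. For $g=t_k/(\lambda-z_k)$ it bounds $\norm{g_\xi}_\infty$. This shows that $\abs{u_{kj}}\le4m\norm{T_{\xi_j}}\norm{t_k}_\infty$ at the point of $[-1,1]$ closest to $z_k$. For $g=t_k$, the function $g_\xi$ differs from $u_{kj}$ by a constant, so the same quantity bounds $\dist(u_{kj},\poly_0)$. Since $\norm{T_{\xi_j}}\le\nu_j\sigma_{m-1}^{-1/2}\le6n\nu_j/\sqrt\eps$, we obtain
\[
\norm{u_{kj}}_\infty\le12m\norm{T_{\xi_j}}\norm{t_k}_\infty\le\frac{\nu_j\norm{t_k}_\infty}{n\vartheta},\qquad j\le k.
\]
As $u_{kk}=1$, this shows that $\delta_k\le1/2$, so the tolerances are admissible. It also shows that if $\nu_j\norm{\vec g_j}\le\vartheta$ for all $j<k$, then $\norm{\vec v_k}\le2\norm{t_k}_\infty$, and hence $\nu_k\norm{\vec g_k}\le\vartheta$. By induction, the last inequality holds for all $k$.

We now use the standard identity
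\[
\vec b^*(A-z_iI)^{-1}\vec b=\vec b^*\vec x_i+\vec x_{i'}^*\vec r_i+\vec r_{i'}^*(A-z_iI)^{-1}\vec r_i,
\]
whose Galerkin version underlies \cite[Section~5]{Simunec23}. It shows that \eqref{eq:output} differs from $\vec b^*r(A)\vec b$ by
\[
\sum_{j,k}\vec g_k^*F_{kj}(A)\vec g_j,\qquad F_{kj}(\lambda)=\sum_i\frac{\omega_i\,\xi_j(i)\,\overline{\xi_k(i')}}{\lambda-z_i}.
\]
Since $\vec w_i^T=\vec w_{i'}^*$ and $H=H_{2K}(r)$, we have $H_0(F_{kj})=T_{\xi_j}HT_{\xi_k}^*$. The matrix $H$ is real symmetric, so this product has norm at most $\nu_j\nu_k$. By \eqref{eq:hankel}, the difference is at most
\[
4m\Big(\sum_j\nu_j\norm{\vec g_j}\Big)^2\le4n^3\vartheta^2\le\eps/2.
\]
As $\norm{f-r}_\infty\le\eps/2$, the algorithm has accuracy $\eps$. By Lemma~\ref{lem:coefficients}(iii), its cost is
\[
\sum_{k=1}^m\log\frac1{\delta_k}\le\frac12\sum_{k<m}\log\frac{\sigma_k}\eps+m\log\big(432\,n^{7/2}\big),
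\]
and the claim follows from Lemma~\ref{lem:approximant}.
\end{proof}

\subsection{Examples}

The remainder in Theorem~\ref{thm:digits} may dominate if the errors $E_k^{2M}$ decay only algebraically. In the following two cases it is of lower order, and we obtain the leading constant.

\begin{corollary}
Fix a number $M\ge1$ of products, and let $L=\log(1/\eps)\to\infty$. If $b$ is large enough in terms of $\eps$ and $M$, the least worst-case cost of a deterministic algorithm for $\vec b^*f(A)\vec b$ with accuracy $\eps$ is
\begin{align*}
&(1+o(1))\,\frac{L^2}{4\log(9.28903\ldots)}&&\text{for }f(\lambda)=e^{-\lambda}\text{ on }[0,b],\\
&(1+o(1))\,\frac{L^3}{24\pi^2\alpha}&&\text{for }f(\lambda)=\lambda^{-\alpha}\text{ on }[1,b],\text{ with fixed }0<\alpha<1.
\end{align*}
\end{corollary}

\begin{proof}
Let $\widehat E_k$ be the error of best approximation of type $(k,k)$ on $[a,\infty)$. For fixed $k$ and $l$, the error $E_k^l$ increases with $b$ to a limit $E\le\widehat E_k$. Normalizing the coefficients of the best approximants and passing to a subsequence, we find $p\in\poly_{k+l}$ and $q\in\poly_k\setminus\{0\}$ with $\abs{fq-p}\le E\abs q$ on the half-line. Then $p/q$ is bounded there, so it is of type $(k,k)$, and $E=\widehat E_k$.

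In the first case $\log\widehat E_k\sim-k\log(9.28903\ldots)$ \cite{GR89}. In the second case $\log\widehat E_k\sim-2\pi\sqrt{\alpha k}$, by \cite{Stahl03} and the substitution $\lambda\mapsto1/\lambda$. The sums $\sum_k\log^+(\widehat E_k/\eps)$ are therefore asymptotic to $L^2/(2\log(9.28903\ldots))$ and $L^3/(12\pi^2\alpha)$. We can take $n=O(L)$ and $n=O(L^2)$, respectively. It remains to apply Theorem~\ref{thm:digits}(i) with $M$ products and Theorem~\ref{thm:digits}(ii) with one product.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For operator monotone functions and their negatives, the doubled degree of exactness of rational Gauss quadrature does not lead to a substantially lower worst-case number of solves. A quadratic form requires as many exact queries as the whole vector, up to a term that depends only on $\kappa$ for deterministic algorithms and grows at most logarithmically for randomized ones. The fact that the error is quadratic in the residuals can be exploited in the tolerances instead. For any continuous real function, we have determined the least total precision of a deterministic algorithm up to one product and a term $O(n\log2n)$.

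We do not know the best constants $C$ in Theorem~\ref{thm:main}, nor whether the lower bound in Theorem~\ref{thm:digits} holds for randomized algorithms. The behavior of the algorithm of Section~\ref{sec:digits} in floating point arithmetic also remains to be studied.

\end{document}
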